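# Mindchange Complexity and Kolmogorov Complexity of Enumerable Sets Have the Same Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effects typical of Kolmogorov complexity are known to appear in the inductive inference of enumerated classes of total recursive functions. We prove an exact correspondence between the two subjects. A family of growth rates consists of the achievable mindchange bounds of some enumerated class if and only if it consists of the upper bounds on $2^{C(X\restriction n\,\mid\, n)}$ for some recursively enumerable set $X$. These families are precisely the $\Sigma^0_3$ filters. The result holds for identification of Gödel numbers, for identification of indices, and for prediction.

We then determine where the known lower bounds come from. Consider the numberings whose equality problem is weak truth-table reducible to a given enumerable set. Either all of them admit arbitrarily slowly growing mindchange bounds, or one of them requires $n-o(n)$ mindchanges for infinitely many $n$. The Kolmogorov complexity of the set decides which case holds. Linear lower bounds for nearly all $n$ occur exactly in the high degrees.

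## 1 Introduction

### 1.1 Kolmogorov complexity

Let $C$ denote plain Kolmogorov complexity, and let $X\restriction n$ be the first $n$ bits of the characteristic sequence of a set $X$. P. Martin-Löf [16] showed that no sequence has maximal complexity at all lengths. Bounds *for nearly all $n$* and bounds *for infinitely many $n$* must therefore be studied separately.

For recursively enumerable (r.e.) sets this study began with J. Bārzdiņš [2], who proved

$$C(X\restriction n\mid n)\le \log n+O(1). \tag{1}$$

M. Kummer [14] discovered a gap. An array nonrecursive r.e. degree contains an r.e. set with $C(X\restriction n)\ge 2\log n-O(1)$ for infinitely many $n$. In any other r.e. degree, the complexity of every r.e. set exceeds $\log n$ only by an arbitrarily slowly growing term. Franklin, Greenberg, Stephan and Wu [7] studied the underlying kind of compressibility under the name *anti-complexity*.

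Hölzl, Kräling and Merkle [10] found a second gap for time-bounded complexity. Every high r.e. degree contains an r.e. set of linear complexity under each recursive time bound. Every nonhigh r.e. set has logarithmic complexity infinitely often under some such bound.

### 1.2 Inductive Inference

Let $\tau_1,\tau_2,\ldots$ be a computable numbering of total functions. Bārzdiņš and Freivalds [3] showed that a program for $\tau_n$ can be identified with about $\log n$ mindchanges. The matching lower bounds show oscillations of Martin-Löf's type (see the survey [8]). At the other extreme, the number of mindchanges can be made to grow arbitrarily slowly if the relation $\tau_i=\tau_j$ is decidable. This speed-up goes back to Bārzdiņš, Kinber and Podnieks [4], and Jain and Kinber [13] studied it for languages.

Ambainis, Apsītis, Calude, Freivalds, Karpinski, Larfeldt, Sala and Smotrovs [1] measured complexity on the first $n$ *different* functions. They obtained linear bounds, and the two kinds of bounds again differed. They raised two general issues: the relation of these effects to Kolmogorov complexity was not understood, and there was little theory of mindchange classes given by nonconstant functions. We address both.

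1. For every enumerated class, the achievable mindchange bounds are determined by a Kolmogorov complexity. A bound $O(b(n))$ is achievable if and only if a program for the $n$-th function has complexity at most $\log b(n)+O(1)$, given that function as an oracle (Theorem 7).

2. Call the set of achievable bounds the *spectrum* of a class. Our main result is that enumerated classes and r.e. sets have the same spectra, and that these are exactly the $\Sigma^0_3$ filters (Theorem 5). Hierarchy and speed-up theorems follow as special cases.

3. Both gaps of Section 1.1 are present in inductive inference. For classes whose equality problem is recursive in an r.e. degree $\mathbf d$, the worst-case number of mindchanges is as follows (Theorems 15 and 16).

| $\mathbf d$ | best bound for nearly all $n$ | best bound for infinitely many $n$ |
|---|---|---|
| array recursive | arbitrarily slow | arbitrarily slow |
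| array nonrecursive, not high | $n-o(n)$ | arbitrarily slow |
| high | $n-o(n)$ | linear |

In Section 7 we determine the spectra for the original measure of [3] as well. We also show that its lower bounds of Martin-Löf's type are subject to the same gap.

Several ingredients are borrowed. The splitting of groups of indices comes from [1, 8], weighted voting from [3], amalgamation of programs from [5], and multiple permitting from [6]. Describing a limit by its number of changes is the device of [2, 14]. The closest relatives of Theorem 7 known to us are [9, 11], where a bound on program size serves as additional information.

## 2 Technical Preliminaries

Logarithms are binary, and $\varphi_0,\varphi_1,\ldots$ is a Gödel numbering. For an r.e. set $X$, $X_s$ is the part enumerated by stage $s$. An *order* is a recursive, nondecreasing, unbounded function. We write $A\le_{wtt}X$ if $A$ is computable from $X$ with a recursive bound on the queries.

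An *enumerated class* $(U,\tau)$ is given by a total recursive function $(i,x)\mapsto\tau_i(x)$, where $U=\{\tau_1,\tau_2,\ldots\}$. We assume that $U$ is infinite. Its *equality problem* is $\{\langle i,j\rangle:\tau_i=\tau_j\}$, a set with r.e. complement.

Let $f_1,f_2,\ldots$ be the different functions of $U$ in order of first appearance, and let $m(n)$ be the least index of $f_n$. The function $m$ has a recursive upper bound, because we can search for $n$ different functions. We write $f^x$ for $\langle f(0),\ldots,f(x)\rangle$.

**Definition 1.** A strategy for $(U,\tau)$ is a partial recursive function $F$ defined on $f^x$ for all $f\in U$ and all $x$. It is

- an *EX-strategy* if $F(f^x)$ converges to a Gödel number of $f$, for each $f\in U$;
- a *$\tau$-strategy* if $F(f^x)$ converges to a $\tau$-index of $f$, for each $f\in U$;
- an *NV-strategy*, or predictor, if $F(f^x)=f(x+1)$ for nearly all $x$, for each $f\in U$.

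For $Z\in\{EX,\tau\}$, $F^Z(f)$ is the number of $x$ with $F(f^x)\ne F(f^{x+1})$. The number of wrong predictions is $F^{NV}(f)$. For all three types we put
$$F^Z(n)=\max_{i\le n}F^Z(f_i).$$

Identification by enumeration gives $F^Z(n)\le n-1$ for each type. The next lemma is from [1, 8].

**Lemma 2.** *For every $\tau$-strategy or predictor $F$ there is an EX-strategy which makes, on each $f\in U$, no more mindchanges than $F$ makes mindchanges or errors.*

*Proof.* Indices can be translated into Gödel numbers. Given a predictor, conjecture the program that tabulates $f$ up to the last error and then follows the predictions. □

**Definition 3.** A *bound* is a recursive nondecreasing function $b$ from positive integers to positive integers such that $b(2n)\le 2b(n)$.

The *spectrum* $\mathrm{Sp}^Z(U,\tau)$ is the set of bounds $b$ such that $F^Z(n)=O(b(n))$ for some $Z$-strategy $F$.

The *spectrum* $\mathrm{Sp}(X)$ of an r.e. set is the set of bounds $b$ such that $C(X\restriction n\mid n)\le\log b(n)+O(1)$.

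Constants, $\lceil\log(n+1)\rceil$, $\lceil\sqrt n\,\rceil$ and $n$ are bounds, and every bound is $O(n)$. Put
$$c_X(j)=C(X\restriction 2^j\mid j).$$
Rounding $n$ up to a power of two shows that $b\in \mathrm{Sp}(X)$ if and only if $c_X(j)\le \log b(2^j)+O(1)$.

**Definition 4.** A nonempty set $B$ of bounds is a *filter* if it is closed under pointwise minimum and contains every bound $b'$ such that $b=O(b')$ for some $b\in B$. It is a $\Sigma^0_3$ filter if $\{i:\varphi_i\in B\}$ is a $\Sigma^0_3$ set.

Our main theorem is proved in Sections 3–5.

**Theorem 5.** *Let $Z\in\{EX,\tau,NV\}$. For a set $B$ of bounds the following are equivalent.*

1. *$B=\mathrm{Sp}^Z(U,\tau)$ for some enumerated class $(U,\tau)$.*
2. *$B=\mathrm{Sp}(X)$ for some r.e. set $X$.*
3. *$B$ is a $\Sigma^0_3$ filter.*

## 3 Inference Algorithms from Short Descriptions

Fix an oracle machine $V$ such that for every oracle machine $W$ there is a binary string $w$ with $V^f(wp)=W^f(p)$ for all oracles $f$ and binary strings $p$.

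**Definition 6.** $\kappa^{EX}(f)$ is the least length of a string $p$ such that $V^f(p)$ is a Gödel number of $f$. The quantity $\kappa^\tau(f)$ is defined in the same way with $\tau$-indices.

Clearly $\kappa^{EX}(f)\le\kappa^\tau(f)+O(1)$.

**Theorem 7.** *Let $(U,\tau)$ be an enumerated class, let $Z\in\{EX,\tau\}$, and let $b\ge1$ be recursive and nondecreasing. A $Z$-strategy with $F^Z(n)=O(b(n))$ exists if and only if*
$$\kappa^Z(f_n)\le\log b(n)+O(1).$$

*Proof.* From the oracle $f_n$ and the number $F^Z(f_n)$ we can compute the final hypothesis of $F$. This proves necessity.

Suppose that $\kappa^Z(f_n)\le\log b(n)+c$ for all $n$, where $c$ is an integer. On input $f^x$, find the least $i$ with $\tau_i^x=f^x$. Let $r(x)$ be the number of different segments among $\tau_1^x,\ldots,\tau_i^x$. If $f=f_n$, then $r(x)$ is nondecreasing and tends to $n$.

Let $H(x)$ consist of the outputs $V^f(p)$, for $|p|\le\log b(r(x))+c$, obtained within $x$ steps and with queries at most $x$. These sets increase with $x$. Their union has fewer than $2^{c+1}b(n)$ elements and contains a correct hypothesis.

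Call a $\tau$-index *refuted* if its function disagrees with $f^x$. Call a Gödel number $e$ refuted if, for some $y\le x$, $\varphi_e(y)$ halts within $x$ steps with a value other than $f(y)$. The set of unrefuted members of $H(x)$ changes at most $2^{c+2}b(n)$ times, since each number enters and leaves it at most once. Our hypothesis depends only on this set.

For $Z=\tau$, output its least member, or 1 if it is empty. In the limit the set is nonempty and all its members are correct.

For $Z=EX$, output a program that runs all members of the set in parallel and returns the first value obtained. In the limit all members compute subfunctions of $f$, and one of them computes $f$. Hence this program computes $f$. □

For every class, the complexity of prediction is within a logarithmic factor of the number of mindchanges.

**Theorem 8.** *For every EX-strategy $F$ for $(U,\tau)$ there is a predictor $G$ with*
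$$G^{NV}(n)=O\big((F^{EX}(n)+1)\log(n+1)\big).$$

*Proof.* As in [1, Lemma 15], choose a recursive increasing sequence $M_x$ such that the number $N_x$ of different functions among $\tau_1,\ldots,\tau_{M_x}$ satisfies $N_0\ge2$ and $N_{x+1}\ge M_x^2\ge N_x^2$.

The predictor works in phases. Suppose a phase starts when $f^x$ has been read. Let $I=\{i\le M_x:\tau_i^x=f^x\}$. For $i\in I$, let $\rho_i$ be the shortest segment $\tau_i^y$ with $y>x$ and $F(\tau_i^y)\ne F(f^x)$, if there is one.

All $i\in I$ for which $\rho_i$ does not exist are indices of the function with Gödel number $F(f^x)$. Hence $G$ can search for the segments $\rho_i$ until all indices for which none has been found agree at $x+1$. It predicts their common value, or 0 if no such index is left. If the prediction is right, the phase ends.

Otherwise $\rho_i$ has been found for every $i\in I$ consistent with $f^{x+1}$. List the different segments $\rho_i$ for these $i$ in order of their least indices. None of them extends another. Give the $r$-th segment weight $r^{-2}$.

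Now $G$ predicts the value of greatest total weight among the listed segments that extend the data. The phase ends when the data equal a listed segment or contradict all of them. The initial weight is less than 2, and each error at least halves the weight consistent with the data.

Let $f=f_n$, and consider a phase with an error. There are two cases.

1. $M_x\ge m(n)$. Then $\rho_{m(n)}$ is listed, in position at most $n$. The phase has at most $2\log n+2$ errors and ends at a mindchange of $F$ on $f$. There are at most $F^{EX}(f)$ such phases.

2. $M_x<m(n)$. Then the list has at most $N_x<n$ members, and the phase has at most $2\log N_x+3\le5\log N_x$ errors. Since $\log N_x$ at least doubles with each $x$, these phases have at most $10\log n$ errors together. □

## 4 Classes Built from Enumerable Sets

All our classes are built in the following way. The indices are divided effectively into consecutive finite intervals, called *blocks* $1,2,\ldots$. For $i$ in block $a$ we put $\tau_i(0)=a$. The values at $x\ge1$ are defined at stage $x$, and they are 0 unless stated otherwise.

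A block of *depth* $d$ has $2^d$ indices. It maintains a *current group* of indices, initially the whole block. Block $a$ starts at stage $a$ and runs at most $d$ rounds of the following form.

1. *Waiting.* Wait for a *permitted* stage $x$ later than the present stage.
2. *Splitting.* Divide the current group into halves $Q_0,Q_1$, and put $\tau_i(x)=v$ for $i\in Q_v$. Let $g_v$ be the function which has the values of $Q_v$ up to $x$ and is 0 afterwards.
3. *Searching.* Run a specified search, one step per stage, for some $v\in\{0,1\}$ and $y\ge x$. If it succeeds, then at a stage later than $y$ make $Q_v$ the current group and finish the round.

The block is *complete* if it finishes $d$ rounds. It contains at most $d+1$ different functions. After a round, all functions of the current group begin with $g_v^y$. If a search never ends, then $g_0$ and $g_1$ are the functions of the current group.

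Given an r.e. set $X$, we say that a block has *use* $u$ if its permitted stages are those $x$ with $X_x\restriction u\ne X_{x-1}\restriction u$. We need two facts about such a block.

**(P1)** From $X\restriction u$ we can compute a stage after which the block never splits. So, if the uses form a recursive sequence, the equality problem is $\le_{wtt}X$.

**(P2)** If the block begins to wait at stage $s$ and waits forever, then $X\restriction u=X_s\restriction u$.

**Theorem 9.** *For every r.e. set $X$ there is an enumerated class $(U,\tau)$ with equality problem $\le_{wtt}X$ such that*
$$\mathrm{Sp}^{EX}(U,\tau)=\mathrm{Sp}^{\tau}(U,\tau)=\mathrm{Sp}^{NV}(U,\tau)=\mathrm{Sp}(X).$$

*Proof.* Arrange the blocks in consecutive levels $j=0,1,\ldots$. Level $j$ has $2^j$ blocks of depth 0. For each $k\le j$ it also has a block $(j,k)$ of depth $2^{k+2}$ and use $2^j$. The level contains between $2^j$ and $10\cdot 2^j$ different functions. Hence
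$$2^j\le n\le20\cdot2^j\quad\text{if $f_n$ is on level $j$.} \tag{2}$$

Block $(j,k)$ keeps two sets of numbers $R\subseteq H$, initially empty. After a split at $x$, it searches for either of the following events and acts on the first one found.

(a) For some $v$, some $y\ge x$ and some $p$ with $|p|\le k$, the computation $V^{g_v}(p)$ halts with queries at most $y$ and outputs a number $e\notin H$. Put $e$ into $H$ and return $v,y$.

(b) For some $e\in H\setminus R$, the computation $\varphi_e(x)$ halts. Put $e$ into $R$ and return some $v\ne\varphi_e(x)$ and $y=x$.

We claim that, for $Z\in\{EX,\tau\}$,
$$\max\{\kappa^Z(f): f\text{ is on level }j\}=c_X(j)\pm O(1). \tag{3}$$

*The upper bound in (3).* The value $f(0)$ determines the block and $j$. A description of $X\restriction2^j$ then gives a stage $s$ after which the block never splits. Any index in the block that agrees with $f^s$ is an index of $f$. Thus $\kappa^\tau(f)\le c_X(j)+O(1)$.

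*The lower bound in (3).* Let $k$ be the maximum of $\kappa^{EX}$ on level $j$. If $k>j$, then $c_X(j)\le k+O(1)$ by (1). Otherwise consider block $(j,k)$.

For each function $f$ of its current group, every member of $H$ has the form $V^f(p)$ with $|p|\le k$, and no member of $R$ computes $f$. Hence $|H|<2^{k+1}$. The number of finished rounds is $|H|+|R|<2^{k+2}$, so the block is never complete.

Every search of this block ends. Otherwise $g_0$ would be a function of the current group, and some $e=V^{g_0}(p)$ with $|p|\le k$ would be a Gödel number of $g_0$. Then $e\notin R$. If $e\notin H$, event (a) occurs. If $e\in H$, event (b) occurs.

So the block waits forever after some number $r<2^{k+2}$ of finished rounds. Write $r$ with exactly $k+2$ bits. This string determines both $k$ and $r$. Given $j$, we can run the block until it finishes $r$ rounds and obtain $X\restriction2^j$ by (P2). Thus $c_X(j)\le k+O(1)$, and (3) is proved.

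By (2), (3) and Theorem 7, the spectra for $EX$ and $\tau$ equal $\mathrm{Sp}(X)$. By Lemma 2, $\mathrm{Sp}^{NV}(U,\tau)\subseteq\mathrm{Sp}(X)$.

*Prediction.* Let $b\in\mathrm{Sp}(X)$. The strings with short descriptions form uniformly r.e. sets $T_j$ such that $X\restriction2^j\in T_j$ and $|T_j|=O(b(2^j))$.

To predict $f(x)$, read the block and its level $j$ from $f(0)$. Find the least $s(x)\ge x$ such that $X_{s(x)}\restriction2^j$ appears in $T_j$ within $s(x)$ steps. Take an index $i$ from the current group at stage $s(x)$. Predict $\tau_i(x)$ if $\tau_i^{x-1}=f^{x-1}$, and 0 otherwise.

An error at $x$ is possible only if $f$ belongs to a group that is split at stage $x$. Suppose there are errors at $x$ and at $x'>x$. Then $f$ lies in the half chosen after the split at $x$. If $x'\le s(x)$, the current group at stage $s(x)$ would lie in this half too, and the prediction at $x$ would be right. Hence $s(x)<x'\le s(x')$.

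Since $x'$ is a permitted stage, $X_{s(x)}\restriction2^j\ne X_{s(x')}\restriction2^j$. Different errors therefore give different members of $T_j$. By (2), the predictor makes $O(b(n))$ errors on $f_n$. □

## 5 Enumerable Sets Built from Classes

**Lemma 10.** *Every spectrum $\mathrm{Sp}^Z(U,\tau)$ is a $\Sigma^0_3$ filter.*

*Proof.* The spectrum contains the bound $n$ and is closed upwards. For $EX$ and $\tau$, closure under minimum follows from Theorem 7. Given two predictors, follow the one that has made fewer errors so far. If the better one makes $k$ errors on $f$, we err at most $k+1$ times while following each of them.

The condition "$\varphi_e$ is a bound" is $\Pi^0_2$, and "$i=m(n)$" is $\Delta^0_2$. The condition "$\kappa^Z(\tau_i)\le k$" is a finite disjunction of $\Pi^0_2$ conditions, so it is $\Pi^0_2$. Hence the condition in Theorem 7 is $\Sigma^0_3$.

For prediction, fix $F$ and $c$. It is a $\Pi^0_2$ condition that $F$ is defined on all $\tau_i^x$ and makes at most $c\,b(n)$ errors on every segment of $f_n$. Quantifying over $F$ and $c$ gives a $\Sigma^0_3$ condition. □

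**Theorem 11.** *Every $\Sigma^0_3$ filter $B$ is the spectrum of an r.e. set.*

*Proof.* If $B$ contains a bounded function, it contains all bounds and equals $\mathrm{Sp}(\emptyset)$. So assume that all its members are unbounded.

Pairing indices with witnesses for the outer quantifier, write $B=\{b_e:e\in P\}$, where the $b_e$ are uniformly partial recursive and $P$ is $\Pi^0_2$. Fix a recursive relation "$e$ is *confirmed* at stage $s$" which holds for infinitely many $s$ exactly when $e\in P$. For a finite set $S$ put
$$\beta_S(n)=\min\big(\{n\}\cup\{b_e(n):e\in S\}\big).$$
This value is defined when all the $b_e(n)$ involved are defined.

*Construction.* For every $i$ and every $S\subseteq\{0,\ldots,i-1\}$ we make a series of *attempts* to keep $\varphi_i$ out of the spectrum. The set $S$ is a guess at the members of $P$ below $i$. Attempt $(i,S,s)$ starts at stage $s$ if $s=0$, or if some $e<i$ with $e\notin S$ is confirmed at stage $s$. It cancels the preceding attempt for $(i,S)$.

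Give the triples $(i,S,s)$ distinct code numbers $t>\max(i,s,1)$. At stage $r$, the running attempts with $t\le r$ are served in turn. Attempt $t$ first searches for natural numbers $j>t$ and $k$ such that
$$2^t\varphi_i(2^j)\le 2^k\le2^{-t}\beta_S(2^j). \tag{4}$$
If it finds them, we call $j$ its *level*. From then on, whenever it discovers that the present string $X\restriction2^j$ has a description shorter than $k$, given $j$, it enumerates a new number from $[2^{j-1},2^j)$ into $X$.

The string $X\restriction 2^j$ never returns to an earlier value, so the attempt enumerates fewer than $2^k$ numbers. All attempts of level $j$ together need at most $\sum_{t\ge2}2^{j-t}=2^{j-1}$ numbers. Thus a new number is always available. An attempt that finds $j,k$ and is never cancelled ensures $c_X(j)\ge k$.

*Proof that $\mathrm{Sp}(X)\subseteq B$.* Let $b\notin B$ be a bound. Take any $i$ with $\varphi_i=b$, and let $S=P\cap\{0,\ldots,i-1\}$. The last attempt for $(i,S)$ exists and is never cancelled.

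We have $\beta_S\in B$, so $\beta_S$ is not $O(b)$. Since $\beta_S(2n)\le 2\beta_S(n)$, the ratio $\beta_S(2^j)/b(2^j)$ is unbounded. The search (4) therefore succeeds, and
$$c_X(j)\ge k\ge\log b(2^j)+i.$$
Since $i$ can be taken arbitrarily large, $b\notin\mathrm{Sp}(X)$.

*Proof that $B\subseteq\mathrm{Sp}(X)$.* Fix $e\in P$. Using the finite set $P\cap\{0,\ldots,e\}$, choose a recursive sequence $s_0<s_1<\cdots$ such that $b_e(2^{s_q})\ge q$ and each member of this set is confirmed in every interval $(s_q,s_{q+1}]$.

Given $J$, put $q=b_e(2^J)+1$. We count the numbers below $2^J$ that enter $X$ after stage $s_{q+1}$. They come from attempts $(i,S,s)$ of level $j\le J$, which are of three kinds.

1. Attempts with $e\in S$. By (4), these contribute at most $\sum_t2^{-t}b_e(2^J)\le b_e(2^J)$ numbers.

2. Attempts such that $e'\notin S$ for some $e'\in P$ with $e'\le e$ and $e'<i$. If such an attempt is running after stage $s_{q+1}$, it started after stage $s_q$. Then $s_q<s<t<j\le J$, which gives $q\le b_e(2^{s_q})\le b_e(2^J)$. This is impossible, so these attempts contribute nothing.

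3. The remaining attempts. They have $i\le e$ and $S\supseteq P\cap\{0,\ldots,i-1\}$. There are finitely many such pairs $(i,S)$, and each makes finitely many attempts. Their contribution is bounded independently of $J$.

The count is thus at most $b_e(2^J)+O(1)$. Given $J$ and the exact count, we can compute $s_{q+1}$ and wait until all these numbers have appeared. Hence $c_X(J)\le\log b_e(2^J)+O(1)$. □

*Proof of Theorem 5.* Lemma 10 gives $1\Rightarrow3$, Theorem 11 gives $3\Rightarrow2$, and Theorem 9 gives $2\Rightarrow1$. □

**Corollary 12.** *For each of the following conditions there is an enumerated class whose achievable bounds, for all three types, are exactly the bounds $b$ satisfying it.*

1. *(Hierarchy.) $b_0=O(b)$, where $b_0$ is any given bound.*
2. *(Speed-up.) $n^\varepsilon=O(b(n))$ for some $\varepsilon>0$.*
3. *(A series criterion.) $\sum_n w(n)/b(n)<\infty$, where $w$ is any given recursive sequence of nonnegative rationals with $\sum_n w(n)/n<\infty$.*

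*Proof.* Each condition defines a $\Sigma^0_3$ filter. □

## 6 Gap Theorems

By Theorem 5, a single class can have any complexity between constant and linear. We now show that all intermediate complexities disappear when we take the worst case over a degree of the equality problem.

A set $X$ is *anti-complex* [7] if, for every order $u$, we have $C(X\restriction u(n))\le n$ for nearly all $n$.

Let $F_0,F_1,\ldots$ enumerate the partial recursive functions. A block *works against* $F_e$ if, after a split at $x$, it searches for $v$ and $y\ge x$ such that $F_e(g_v^{y-1})$ and $F_e(g_v^y)$ are defined and different.

**Lemma 13.** *Let $F_e$ be an EX-strategy for the class being built. In a block working against $F_e$, every search ends. If the block finishes $r$ rounds, then $F_e$ makes at least $r$ mindchanges on each function of the resulting current group.*

*Proof.* If a search never ended, $F_e$ would converge to the same hypothesis on the two different functions $g_0,g_1\in U$. The mindchange found in a round lies before the next split. So the mindchanges of different rounds are distinct, and they persist on the current group. □

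Let $e(a)$ be the exponent of 2 in $a$.

**Lemma 14.** *Let $X$ be r.e. and not anti-complex, and let $d_1,d_2,\ldots$ be a recursive sequence. There is a recursive sequence of uses with the following property. If each block $a$ runs at most $d_a$ rounds, then for every $e$ there are infinitely many blocks $a$ with $e(a)=e$ that do not wait forever.*

*Proof.* Take an order $u$ such that $C(X\restriction u(n))>n$ for infinitely many $n$. Put $N_a=\sum_{a'\le3a}(d_{a'}+1)$, and give block $a$ the use $u(N_a)$.

Suppose that nearly all blocks with $e(a)=e$ wait forever. For large $n$, let $a$ be the least number with $e(a)=e$ and $N_a\ge n$. The preceding number with this exponent is $a^-=a-2^{e+1}$, and $a\le3a^-$. Hence $d_a\le N_{a^-}<n$.

By (P2), $X\restriction u(n)$ can be computed from $n$ and the number of the round in which block $a$ waits forever. So $C(X\restriction u(n))=O(\log n)$, a contradiction. □

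**Theorem 15.** *Let $X$ be an r.e. set.*

1. *If $X$ is anti-complex, then for every class with equality problem $\le_{wtt}X$ and every order $h$, there are strategies such that for nearly all $n$*
$$F^{\tau}(n)\le h(n),\qquad F^{EX}(n)\le h(n),\qquad F^{NV}(n)\le h(n)\log n. \tag{5}$$
2. *Otherwise there is a class with equality problem $\le_{wtt}X$ on which every strategy of each type satisfies $\limsup_n F^Z(n)/n\ge1$.*

*Proof.* 1. Choose a recursive increasing sequence $n_q$ with $h(n_q)\ge4^q$. Since $m$ is recursively bounded, there is a strictly increasing recursive $u$ such that the list $m(1),\ldots,m(n_{q+1})$ is computable from $X\restriction u(q)$. The list therefore has complexity at most $q+O(1)$.

Let $n_q\le n<n_{q+1}$. With the oracle $f_n$ we can discard incorrect members of the list until one remains. Hence $\kappa^\tau(f_n)\le q+O(1)$. Theorem 7 gives a $\tau$-strategy with $F^\tau(n)=O(\sqrt{h(n)})$. Lemma 2 and Theorem 8 give the other two strategies.

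2\. Let block $a$ work against $F_{e(a)}$. Take the depths $d_1=1$ and $d_a=a\sum_{a'<a}(d_{a'}+1)$, and the uses from Lemma 14. If $F_e$ is an EX-strategy for the class, infinitely many blocks working against it are complete, by Lemmas 13 and 14.

Let $a$ be such a block, and let $n$ be the number of different functions in blocks $1,\ldots,a$. Then $n\le d_a+1+d_a/a$ and $F_e^{EX}(n)\ge d_a$. Lemma 2 covers the other types. □

The logarithm in (5) is needed even when equality is decidable. If $\tau_i$ lists the binary digits of $i-1$, lowest digit first, then every predictor makes $\log n-O(1)$ errors on one of the first $n$ functions.

We turn to upper bounds for infinitely many $n$. By Martin's theorem [15], a set is *high* if and only if it computes a function that eventually exceeds each recursive function.

**Theorem 16.** *Let $D$ be an r.e. set.*

1. *If $D$ is not high, then for every class with equality problem $\le_T D$ and every order $h$, there are strategies satisfying (5) for infinitely many $n$.*
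2. *If $D$ is high, there is a class with equality problem $\le_T D$ on which every strategy of each type satisfies $\liminf_n F^Z(n)/n>0$.*

*Proof.* 1. Choose a recursive increasing sequence $n_q$ with $h(n_q)\ge(q+1)^2$. Let $\gamma(q)$ be the least $x$ such that $f_1^x,\ldots,f_{n_q}^x$ are all different. Then $\gamma\le_TD$. So some increasing recursive $t$ satisfies $t(q)\ge\gamma(q)$ for infinitely many $q$.

Use identification by enumeration, but revise the hypothesis only at $x=t(0),t(1),\ldots$. If $t(q)\ge\gamma(q)$, the hypothesis on each of $f_1,\ldots,f_{n_q}$ is final at $t(q)$. Hence $F^\tau(n_q)\le q+1\le\sqrt{h(n_q)}$. Now apply Lemma 2 and Theorem 8.

2\. Let $\gamma=\Phi^D$ eventually exceed each recursive function. Let $\gamma_s(q)$ be $\Phi^{D_s}(q)$ if this halts within $s$ steps with value at most $s$, and 0 otherwise. Then $\gamma_s(q)$ converges to $\gamma(q)$, and $D$ computes a stage after which it is constant.

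Level $j$ of the class has, for each $e\le j$, a block of depth $2^{j-e}$ working against $F_e$. For each $e$ separately, *tickets* $0,1,2,\ldots$ are handed out in order of demand to the blocks working against $F_e$. A block takes the ticket for its first round when it starts. It takes the ticket for each later round at the preceding split, *before* the search begins. In a round with ticket $q$, stage $x$ is permitted if $\gamma_x(q)\ne\gamma_{x-1}(q)$.

The equality problem is recursive in $D$. Indeed, given the latest ticket $q$ of a block, compute a stage after which $\gamma_s(q)$ is constant. If the block has not split with this ticket by then, it never splits again. Otherwise repeat with its next ticket, if there is one. This finds all splits of the block in finitely many steps.

Let $F_e$ be an EX-strategy for the class. Every ticket for $e$ is handed out, and every search against $F_e$ ends. So the stage $t(q)$ at which the round with ticket $q$ begins is a total recursive function of $q$. For nearly all $q$,
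$$\gamma(q)>t(q)\ge\gamma_{t(q)}(q),$$
so this round meets a permitted stage. Hence nearly all blocks working against $F_e$ are complete.

Levels $0,\ldots,j$ contain at most $6\cdot2^j$ different functions. For large $j$ and $6\cdot2^j\le n<12\cdot2^j$, Lemma 13 gives
$$F_e^{EX}(n)\ge2^{j-e}>\frac{n}{12\cdot2^e}.$$
Lemma 2 covers the other types. □

A degree is *array recursive* if some function wtt-reducible to the halting problem dominates all functions recursive in that degree.

**Corollary 17.** *For an r.e. degree $\mathbf d$ the following are equivalent.*

1. *$\mathbf d$ is array nonrecursive.*
2. *$\mathbf d$ contains an r.e. set $X$ with $C(X\restriction n)\ge2\log n-O(1)$ for infinitely many $n$.*
3. *On some class with equality problem recursive in $\mathbf d$, every EX-strategy satisfies $\limsup_n F^{EX}(n)/n\ge1$.*
4. *For some such class and some order $h$, no EX-strategy satisfies $F^{EX}(n)\le h(n)$ for nearly all $n$.*

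*Proof.* The implication $1\Rightarrow2$ is Kummer's theorem [14].

Taking $u(q)=2^{2^q}$ in the definition shows that an anti-complex set satisfies $C(X\restriction n)\le\log n+O(\log\log n)$. So Theorem 15 gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is clear.

If $\mathbf d$ is array recursive, so is the r.e. degree of any equality problem recursive in $\mathbf d$. Array recursive r.e. degrees are r.e. traceable [12], and all sets in such degrees are anti-complex [7, Theorem 1.4]. Thus 4 fails by Theorem 15. □

Together with Theorem 16, this proves the table in the introduction. Its middle row is not empty, since there are low array nonrecursive r.e. degrees [6]. In such a degree the gap of [1] is as wide as possible. One and the same class requires $n-o(n)$ mindchanges infinitely often, and admits any prescribed order as an upper bound infinitely often.

## 7 Bounds in Terms of Indices

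The original measure of [3] is
$$F^Z[n]=\max_{i\le n}F^Z(\tau_i).$$
Define *index spectra* as in Definition 3, with $F^Z[n]$ in place of $F^Z(n)$.

For $\tau$-indices we need blocks with fewer indices. A *peeling block* works against an opponent that produces indices from initial segments. Let $g$ consist of the values of its current group so far, followed by zeros. A round has three steps.

1. Search for a segment $g^y$ from which the opponent produces an index $i$ of the current group. Let the stage pass $y$.
2. Wait for a later permitted stage $x$.
3. Put $\tau_i(x)=1$ and remove $i$ from the current group.

The block is complete when one index remains. The opponent produces all removed indices on each function of the current group. If a search never ends, then $g\in U$ and the opponent never produces an index of $g$ on $g$. The facts (P1), (P2) and Lemma 14 hold for these blocks with the same proofs.

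**Theorem 18.** *The index spectra for $EX$, and those for $NV$, are exactly the $\Sigma^0_3$ filters containing $\lceil\log(n+1)\rceil$. The index spectra for $\tau$ are exactly the $\Sigma^0_3$ filters.*

*Proof.* Theorem 7 holds with $\tau_n$ and $F^Z[n]$ in place of $f_n$ and $F^Z(n)$: in its proof, let $r(x)$ be the least index consistent with $f^x$. The proof of Lemma 10 then shows that index spectra are $\Sigma^0_3$ filters. For $EX$ and $NV$ they contain the logarithm, by [3].

Conversely, let $B$ be a $\Sigma^0_3$ filter, and write $B=\mathrm{Sp}(X)$ by Theorem 11. If $B$ contains the logarithm, then $c_X(j)\le\log(j+1)+O(1)$. In the proof of Theorem 9, omit the blocks $(j,k)$ with $2^{k+2}>j$. For these $k$, the inequality $c_X(j)\le k+O(1)$ holds already, so (3) remains true. Level $j$ now has between $2^j$ and $3\cdot2^j$ indices. Thus (2) holds for the index $n$ of $\tau_n$, and the rest of the proof is unchanged.

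For $\tau$ and arbitrary $B$, let block $(j,k)$ instead be a peeling block with $2^{k+1}+1$ indices and use $2^j$. Its opponent produces the outputs $V^g(p)$ with $|p|\le k$. There are fewer than $2^{k+1}$ of these, so the block is never complete. If $\kappa^\tau\le k$ on the block, every search ends. The block then waits forever after fewer than $2^{k+1}$ rounds, and $c_X(j)\le k+O(1)$ as before. Hence (3) holds for $Z=\tau$, and (2) again holds for indices. □

Since $F^Z[n]\le F^Z(n)$, the upper bounds (5) hold for this measure whenever $X$ is anti-complex. For every other r.e. set, lower bounds of the kind surveyed in [8] reappear.

**Theorem 19.** *Let $X$ be r.e. and not anti-complex.*

1. *Let $\lambda$ be a total recursive function with $\sum_n2^{-\lambda(n)}=\infty$. There is a class with equality problem $\le_{wtt}X$ on which every EX-strategy satisfies $F^{EX}(\tau_n)\ge\lambda(n)$ for infinitely many $n$.*
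2. *There is a class with equality problem $\le_{wtt}X$ on which every $\tau$-strategy satisfies $\limsup_nF^\tau[n]/n\ge1$.*

*Proof.* In both parts, block $a$ works against $F_{e(a)}$ and the uses come from Lemma 14.

1\. Give index $i$ the weight $2^{-\lambda(i)}$, and cut the indices into blocks of weight at least 1. Taking weights in nonincreasing order, we find in each block a subset of weight exactly 1. Let it be the initial current group.

Split groups into parts of equal weight rather than equal size. This is possible because a group of weight $2^{-r}$ with at least two members has only weights that are powers of two not exceeding $2^{-r-1}$. Call the block complete when its current group is a single index $n$. It has then finished exactly $\lambda(n)$ rounds. The number of rounds is at most the maximum of $\lambda$ on the block, so Lemmas 13 and 14 apply and give the claim.

2\. Use peeling blocks, where block $a$ has at least $a$ times as many indices as all earlier blocks together. Every search against a $\tau$-strategy for the class ends. So infinitely many blocks working against it are complete. If such a block has $s$ indices, the strategy outputs $s-1$ different hypotheses on the remaining function. It thus makes at least $s-2$ mindchanges on a function with index at most $s+s/a$. □

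Theorems 5 and 18 describe, up to constant factors, all possible families of bounds for nearly all $n$. For bounds that hold for infinitely many $n$, Theorem 16 gives the worst case in each degree, but we have no corresponding description for individual classes.

## References

1. A. Ambainis, K. Apsītis, C. Calude, R. Freivalds, M. Karpinski, T. Larfeldt, I. Sala, J. Smotrovs. *Effects of Kolmogorov complexity present in inductive inference as well.* Proceedings of ALT'97, Lecture Notes in Computer Science, 1316 (1997).
2. J. Bārzdiņš. *Complexity of programs to determine whether natural numbers not greater than n belong to a recursively enumerable set.* Soviet Math. Doklady, 9 (1968), pp. 1251–1254.
3. J. Bārzdiņš, R. Freivalds. *On the prediction of general recursive functions.* Soviet Math. Doklady, 13 (1972), pp. 1224–1228.
4. J. Bārzdiņš, E. Kinber, K. Podnieks. *On speeding up synthesis and prediction of functions* (in Russian). Theory of Algorithms and Programs, vol. 1, Latvian State University, Riga, 1974.
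5. J. Case, C. Smith. *Comparison of identification criteria for machine inductive inference.* Theoretical Computer Science, 25 (1983), pp. 193–220.
6. R. Downey, C. Jockusch, M. Stob. *Array nonrecursive sets and multiple permitting arguments.* Recursion Theory Week, Lecture Notes in Mathematics, 1432 (1990), pp. 141–173.
7. J. Franklin, N. Greenberg, F. Stephan, G. Wu. *Anti-complex sets and reducibilities with tiny use.* Journal of Symbolic Logic, 78 (2013). arXiv:1110.0304.
8. R. Freivalds, J. Bārzdiņš, K. Podnieks. *Inductive inference of recursive functions: complexity bounds.* Lecture Notes in Computer Science, 502 (1991), pp. 111–155.
9. R. Freivalds, R. Wiehagen. *Inductive inference with additional information.* Elektronische Informationsverarbeitung und Kybernetik, 15 (1979), pp. 179–185.
10. R. Hölzl, T. Kräling, W. Merkle. *Time-bounded Kolmogorov complexity and Solovay functions.* Theory of Computing Systems, 52 (2013), pp. 80–94.
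11. M. Hoyrup, C. Rojas. *On the information carried by programs about the objects they compute.* arXiv:1409.6977.
12. S. Ishmukhametov. *Weak recursive degrees and a problem of Spector.* Recursion Theory and Complexity, de Gruyter, 1999.
13. S. Jain, E. Kinber. *Mind change speed-up for learning languages from positive data.* Theoretical Computer Science, 489–490 (2013), pp. 37–47.
14. M. Kummer. *Kolmogorov complexity and instance complexity of recursively enumerable sets.* SIAM Journal on Computing, 25 (1996), pp. 1123–1143.
15. D. A. Martin. *Classes of recursively enumerable sets and degrees of unsolvability.* Zeitschrift für mathematische Logik und Grundlagen der Mathematik, 12 (1966), pp. 295–310.
16. P. Martin-Löf. *Complexity oscillations in infinite binary sequences.* Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 19 (1971), pp. 225–230.
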